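# Contraction Observers with Three Additional States for Differentially Observable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based design obtains an observer from a matrix partial differential inequality (MPDI) in a correction term and a metric. Recent methods learn solutions of this inequality, but a solution need not exist. The known general remedy is to immerse an $n$-dimensional plant into dimension $2n+1$. We show that $n+3$ states suffice. The plant is smooth and autonomous, is strongly differentially observable of arbitrary order on a compact set, and has finitely many equilibria there. For every prescribed rate, we construct an exact observer that contracts the Euclidean metric on its whole state space, whatever signal drives it. The observer is a cascade of three layers of linear filters with static nonlinear couplings. If $\nu$ state coordinates are measured and may be used in the readout, its order is $n-\nu+3$. Conversely, in every dimension there are plants satisfying these assumptions that have no contraction observer of order $n$ without output feedthrough, for any Riemannian metric. The worst-case order without feedthrough therefore lies between $n+1$ and $n+3$.

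## 1 Introduction

An observable linear system of dimension $n$ has observers of order $n$ at every rate, and of order $n-\nu$ when $\nu$ coordinates are measured [1]. These observers forget their initial condition under any driving signal. Contraction theory [2, 3] seeks the same property for nonlinear observers. It gives global exponential convergence, together with robustness to measurement errors of any size.

Existing designs fall into two groups. The first keeps the order close to that of the plant and gives sufficient conditions. Sanfelice and Praly [4] combine differential detectability with a geodesic condition on the output map. Without the second condition their result is local, as is that of [5]. Convex sufficient conditions are given in [6, 7]. Marani, Filho, Feron and Laleg-Kirati [8] train a neural correction term together with a constant metric, using the MPDI as a loss. They present contraction as a universal design principle, but their method needs the MPDI to be solvable.

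The second group obtains general existence by enlarging the state space. A high-gain observer stores all the output derivatives needed to determine the state, and for a generic scalar output $2n+1$ of them suffice [9, 10]. A Kazantzis–Kravaris–Luenberger (KKL) observer uses a bank of stable linear filters [11, 12]. Here $2n+1$ filters suffice under backward distinguishability [13]. Nonlinear contracting filters are studied in [14, 15]. We know of no earlier general bound below $2n+1$ for contracting observers without output feedthrough.

This paper shows that contraction does not require doubling the dimension. The contributions are the following.

- For smooth autonomous plants that are strongly differentially observable on a compact set and have finitely many equilibria there, we construct contraction observers of order $n-\nu+3$ at every rate, with the identity as metric (Theorem 2).
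- Each such plant embeds in a system of dimension $n+3$ whose MPDI has an exact global solution. Dimension $n+2$ suffices if one state coordinate is measured (Corollary 1).
- For a scalar output and a convex set with interior, solvability at every rate with a constant metric in the given coordinates forces a triangular form (Proposition 1).
- For $\nu=0$ and $\nu=1$, order $n-\nu$ can be impossible in all coordinates and for all Riemannian metrics (Proposition 2 and Section 6).

The construction replaces many parallel filters by one filter used sequentially. A first state serves as a clock. As it advances, a second state runs through many linear combinations of output derivatives. A last layer averages nonlinear functions of these combinations, and one more coordinate carries the estimate through the instants at which the clock stops.

The ingredients have familiar sources: the KKL integral formula [12], modulating functions [16], ridge approximation [17] and averaging [18]. The use of fast oscillations to save dimensions is borrowed from convex integration [19].

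Section 2 states the problem and Section 3 proves the main theorem. Section 4 gives the obstructions, Section 5 the robustness bound, and Section 6 examples. Section 7 concludes.

**Notation.** We write $\operatorname{He}\{M\}=\frac12(M+M^\top)$ and $L_fg=Dg\,f$, and $\|\cdot\|$ is the Euclidean norm. The space $\mathcal C^j_b$ consists of the $\mathcal C^j$ maps on $\mathbb R^n$ that are bounded together with their derivatives up to order $j$. Its norm is $\|\cdot\|_j$. "Near $K$" means on a neighborhood of $K$. A $\mathcal C^1$ map *embeds* a compact set $K$ if it is injective on $K$ and its differential is injective at every point of $K$.

## 2 Preliminaries and Problem Statement

### 2.1 Background on contraction observers

We study the plant
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^p. \tag{1}$$
The design in [8] rests on the following result.

**Theorem 1** ([3]). *Let $f$ and $k$ be of class $\mathcal C^1$, and let $P\succ0$ and $c>0$. Suppose that, for all $\hat x$, $x$ and $y$,*
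$$\operatorname{He}\Big\{P\Big[\frac{\partial f}{\partial\hat x}(\hat x)+\frac{\partial k}{\partial\hat x}(\hat x,y)\Big]\Big\}\preceq-cP,\qquad k(x,h(x))=0. \tag{2}$$
*Then $\dot{\hat x}=f(\hat x)+k(\hat x,y)$ is a globally exponentially convergent observer for (1).*

In [8], conditions (2) are imposed on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is compact and convex and $\mathcal Y$ contains the outputs of interest.

### 2.2 Problem Statement

From now on $f$ and $h$ are smooth, and the solutions of interest remain in a compact set $\mathcal X$.

**Assumption 1** (strong differential observability). For some $m$, the map $\Phi=(h,L_fh,\dots,L_f^{m-1}h)$ embeds $\mathcal X$.

**Assumption 2.** The set $E=\{x\in\mathcal X:f(x)=0\}$ is finite.

No relation between $m$ and $n$ is required. Fix an integer $0\le\nu<n$ such that $h_i(x)=x_i$ for $i\le\nu$. The choice $\nu=0$ is always allowed. We consider observers
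$$\dot z=F(z,y),\qquad \hat x=\pi(z,y_1,\dots,y_\nu),\qquad z\in\mathbb R^N. \tag{3}$$

**Definition 1.** Let $F$ and $\pi$ be of class $\mathcal C^1$. System (3) is a *contraction observer of order $N$ and rate $c>0$* if there are a $\mathcal C^1$ metric $P(z)\succ0$ and a $\mathcal C^1$ map $T:\mathbb R^n\to\mathbb R^N$ such that
$$\frac12\sum_{i=1}^N F_i\frac{\partial P}{\partial z_i}+\operatorname{He}\Big\{P\frac{\partial F}{\partial z}\Big\}\preceq-cP\qquad\text{on }\mathbb R^N\times\mathbb R^p, \tag{4}$$
$$L_fT(x)=F(T(x),h(x)),\qquad \pi(T(x),x_1,\dots,x_\nu)=x\qquad\text{on }\mathcal X. \tag{5}$$

Conditions (2) correspond to $N=n$, $T=\mathrm{id}$ and constant $P$. If $\mathcal X$ has interior, differentiating (5) gives $N\ge n-\nu$. The problem is to determine how far above this bound one has to go.

## 3 Contraction observer with three additional states

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $c>0$. Then (1) has a contraction observer of order $n-\nu+3$ and rate $c$, with $P=I$, of the form*
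$$\begin{aligned}
\dot z_1&=-\lambda z_1+b_1(y), && z_1\in\mathbb R,\\
\dot z_2&=-\mu z_2+b_2(y,z_1), && z_2\in\mathbb R,\\
\dot z_3&=-\Lambda z_3+b_3(y,z_1,z_2), && z_3\in\mathbb R^{n-\nu+1}.
\end{aligned} \tag{6}$$
*The matrix $\Lambda$ is constant and diagonal, and $b_1,b_2,b_3$ are smooth with compact support. The readout $\pi$ is globally Lipschitz, and it depends only on $z$ if $\nu\le1$.*

The proof takes up the rest of this section. Multiplying $f$ and $h$ by a cutoff equal to one near $\mathcal X$, we may assume that both have compact support. Let $\varphi_t$ be the flow of $f$, and put
$$R_\lambda g=\int_0^\infty e^{-\lambda t}\,g\circ\varphi_{-t}\,dt .$$
By Lemma A.1 there are constants $C_0,\lambda_0$ such that, for $\lambda>\lambda_0$ and $0\le j\le3$,
$$(L_f+\lambda)R_\lambda g=g,\qquad \|R_\lambda g\|_j\le\frac{C_0}{\lambda-\lambda_0}\|g\|_j. \tag{7}$$
For a diagonal matrix $\Lambda$, the operator $R_\Lambda$ acts componentwise. All decay rates chosen below exceed $\lambda_*=\max\{\lambda_0,c\}+1$. We write $d=n-\nu$, and we use the properties of embeddings collected in Lemma A.2.

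### 3.1 An exact solution near the equilibria

**Lemma 1.** *There are a matrix $\Lambda_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, a smooth map $b_0:\mathbb R^p\to\mathbb R^d$ and a map $Z_0\in\mathcal C^3_b$ with values in $\mathbb R^d$ such that $(x_1,\dots,x_\nu,Z_0)$ embeds $\mathcal X$, and the residual*
$$r_0=(L_f+\Lambda_0)Z_0-b_0\circ h$$
*belongs to $\mathcal C^3_b$ and vanishes near $E$.*

*Proof.* For $e\in E$ put $A_e=Df(e)$ and $C_e=Dh(e)$. Since $D(L_f^jh)(e)=C_eA_e^j$, the pair $(A_e,C_e)$ is observable. For every $v\neq0$, the rational function $C_e(A_e+\lambda I)^{-1}v$ therefore has finitely many zeros. Hence a proper space of row vectors contains all the rows of $C_e(A_e+\lambda I)^{-1}$ for only finitely many $\lambda$.

We can thus choose successively $\lambda_1,\dots,\lambda_d>\lambda_*$, common to all $e\in E$, and row vectors $B_{e,i}$, such that the rows
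$$B_{e,i}\,C_e(A_e+\lambda_iI)^{-1},\qquad i=1,\dots,d,$$
complete $(I_\nu\ \ 0)$ to an invertible matrix $M_e$. Let $T_e$ be the matrix of these $d$ rows, and $B_e$ the matrix with rows $B_{e,i}$. Then
$$T_eA_e+\Lambda_0T_e=B_eC_e. \tag{8}$$
Changing the sign of $B_{e,1}$ if necessary, we have $\det M_e>0$.

The matrices with first rows $(I_\nu\ \ 0)$ and positive determinant form a connected group. Join $I$ to $M_e$ by a smooth path $M(t)$ in this group. Cut off the vector field $\dot MM^{-1}(x-e)$ outside a small ball around $e$, using disjoint balls for different equilibria. The resulting time-one map is a diffeomorphism of the form $(x_1,\dots,x_\nu,Y)$, with $DY(e)=T_e$. Cut off $Y$ far from $\mathcal X$.

Distinct equilibria have distinct outputs, because $\Phi(e)=(h(e),0,\dots,0)$. So there is a smooth $b_0$ with $b_0(h(e))=\Lambda_0Y(e)$ and $Db_0(h(e))=B_e$ for all $e\in E$. By (8), the map $r=(L_f+\Lambda_0)Y-b_0\circ h$ vanishes on $E$ together with its differential.

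Let $\chi_\delta$ be a cutoff at scale $\delta$ around $E$, equal to one near $E$. Then $\|\chi_\delta r\|_1=O(\delta)$. By (7), the map $Z_0=Y-R_{\Lambda_0}(\chi_\delta r)$ has the embedding property for small $\delta$. Its residual is $(1-\chi_\delta)r$. ∎

### 3.2 The clock

**Lemma 2.** *There are a polynomial $\tau:\mathbb R^p\to\mathbb R$, a number $\lambda>\lambda_*$ and a function $\theta\in\mathcal C^3_b$ with*
$$\omega:=L_f\theta=\lambda(\tau\circ h-\theta), \tag{9}$$
*such that:*

*(i) the set $\Sigma=\{x\in\mathcal X:\omega(x)=0\}$ contains no nonconstant arc of an orbit;*

*(ii) $(\ell,Z_0)$ embeds $\mathcal X$, where $\ell=(\theta,x_2,\dots,x_\nu)$ if $\nu\ge2$ and $\ell=\theta$ otherwise.*

*Proof.* Let $\mathcal P$ be the space of polynomials on $\mathbb R^p$ of degree at most $n+1$, and let $x\in\mathcal X\setminus E$. Since $D\Phi(x)f(x)\ne0$, some function $t\mapsto h_i(\varphi_t(x))-h_i(x)$ vanishes at $t=0$ to an order between $1$ and $m$. Its first $n+1$ powers vanish to distinct orders, all at most $m(n+1)$. Hence the linear map
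$$\mathcal P\ni\tau\longmapsto\big(L_f^j(\tau\circ h)(x)\big)_{1\le j\le m(n+1)} \tag{10}$$
has rank at least $n+1$.

Select $n+1$ components of (10) that are independent at $x$, and hence near $x$. Their common zero set is locally a submanifold of $\mathbb R^n\times\mathcal P$ of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. Countably many such neighborhoods cover $\mathcal X\setminus E$. For almost every $\tau$, therefore, the vector (10) is nonzero at every $x\in\mathcal X\setminus E$.

Choose such a $\tau$ close to the polynomial $y_1$, and put $\theta=\lambda R_\lambda(\tau\circ h)$. Then (9) holds. If $\omega$ vanishes along an arc, then $\theta$ and $\tau\circ h$ are constant on that arc. This proves (i).

Integration by parts gives $\theta=\tau\circ h-R_\lambda L_f(\tau\circ h)$. By (7), we can make $\|\theta-h_1\|_1$ as small as we wish, by taking $\tau$ close to $y_1$ and then $\lambda$ large. This proves (ii) for $\nu\ge1$. For $\nu=0$, the map $Z_0$ already embeds $\mathcal X$. ∎

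By (9), the speed of the clock is a known function of $(y,\theta)$.

### 3.3 Crossing the set where the clock stops

The oscillations introduced later need $\omega\neq0$. We first remove the residual near $\Sigma$, at the cost of one coordinate. Fix $\lambda_{d+1}>\lambda_*$, let $\Lambda=\operatorname{diag}(\Lambda_0,\lambda_{d+1})$, and append a zero component to $b_0$.

**Lemma 3.** *There is $Z_1\in\mathcal C^3_b$ with values in $\mathbb R^{d+1}$ such that $(\ell,Z_1)$ embeds $\mathcal X$ and the residual*
$$r_1=(L_f+\Lambda)Z_1-b_0\circ h$$
*vanishes near $\Sigma$.*

*Proof.* Choose $\delta>0$ and a smooth function $\gamma\in\mathcal C_b^3$ that vanishes near $E$ and equals one on the $2\delta$-neighborhood of $\operatorname{supp}r_0$. The map $(Z_0,\gamma)$ has residual
$$\bar r=\big(r_0,\ (L_f+\lambda_{d+1})\gamma\big).$$
It vanishes near the closure of some bounded open neighborhood $\mathcal N$ of $E$. Put $K=\Sigma\setminus\mathcal N$. This compact set contains no equilibrium.

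*Step 1: a small time function.* Fix $\eta>0$. By Lemma 2(i) and compactness, some compact neighborhood $K'$ of $K$ contains no orbit arc of duration $\eta$. Take a smooth $\rho\ge0$ that vanishes near $K$ and equals one outside $K'$. The function $x\mapsto\int_0^\eta\rho(\varphi_{-t}(x))\,dt$ is continuous, positive, and constant outside a compact set. It therefore has a lower bound $\rho_0>0$. For $M>0$ define
$$J(x,s)=\exp\Big(-M\int_0^s\rho(\varphi_{-t}(x))\,dt\Big),\qquad W(x)=\int_0^\infty J(x,s)\,ds .$$
We have $J\le e^{-M\rho_0\lfloor s/\eta\rfloor}$. By Lemma A.1, the $x$-derivatives of $J$ up to order three are bounded by $C(1+Ms)^3e^{3\lambda_0s}J$. For large $M$ it follows that $W\in\mathcal C^3_b$ and $0\le W\le2\eta$.

Integrating the identity $L_fJ=-M\rho J-\partial_sJ$ gives $L_fW=1-M\rho W$. Thus $L_fW=1$ near $K$.

*Step 2: the residual.* Put
$$\Xi(x,s)=(Z_0,\gamma)(x)-\int_0^se^{-\Lambda t}\,\bar r(\varphi_{-t}(x))\,dt,\qquad Z_1(x)=\Xi(x,W(x)).$$
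Integration by parts gives $(L_f+\partial_s+\Lambda)\Xi=b_0\circ h$. Hence
$$r_1(x)=\big(1-L_fW(x)\big)\,e^{-\Lambda W(x)}\,\bar r\big(\varphi_{-W(x)}(x)\big).$$
The first factor vanishes near $K$. The last vanishes on $\mathcal N$ when $\eta$ is small. So $r_1$ vanishes near $\Sigma$.

*Step 3: the embedding.* The gradient of $W$ may be large, so we prove an estimate that holds for all $s,s'\in[0,2\eta]$. The constants $C$ below do not depend on $\eta$. Write $\Xi=(\Xi',\Xi'')\in\mathbb R^d\times\mathbb R$.

The map $\Xi'(\cdot,s')-Z_0$ is $C\eta$-Lipschitz. By Lemma 2(ii), there is $\alpha>0$ such that, for $x,x'$ near $\mathcal X$,
$$\|\ell(x)-\ell(x')\|+\|\Xi'(x,s')-\Xi'(x',s')\|\ge(\alpha-C\eta)\|x-x'\|.$$
It remains to control $\Delta=\|\Xi'(x,s)-\Xi'(x,s')\|$, which is at most $C|s-s'|$.

If $\|x-x'\|\ge\delta$, then $\Delta\le C\eta\|x-x'\|$.

Suppose instead that $\|x-x'\|<\delta$ and $\Delta\ne0$. The backward arc of duration $2\eta$ from $x$ then meets $\operatorname{supp}r_0$. For small $\eta$, this arc and the corresponding arc from $x'$ lie in the interior of $\{\gamma=1\}$. Therefore $\Xi''(x,s)=e^{-\lambda_{d+1}s}$ and $\Xi''(x',s')=e^{-\lambda_{d+1}s'}$, and so $\Delta\le C|\Xi''(x,s)-\Xi''(x',s')|$.

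In every case, for small $\eta$,
$$\|\ell(x)-\ell(x')\|+C\,\|\Xi(x,s)-\Xi(x',s')\|\ge\tfrac{\alpha}{2}\|x-x'\|.$$
Taking $s=W(x)$ and $s'=W(x')$ completes the proof. ∎

### 3.4 One filter for all the output derivatives

Choose a bounded open neighborhood $O$ of $\mathcal X$ and constants $\omega_0,\alpha>0$ such that $\Phi$ embeds $\overline O$, the residual $r_1$ vanishes on $O\cap\{|\omega|\le3\omega_0\}$, and
$$\|\ell(x)-\ell(x')\|+\|Z_1(x)-Z_1(x')\|\ge\alpha\|x-x'\|\qquad(x,x'\in O). \tag{11}$$
Fix $\mu>\lambda_*$. Let $\chi_0:\mathbb R\to\mathbb R$ be smooth, zero near $0$, and equal to one outside $(-\omega_0,\omega_0)$. Define
$$g_0=\chi_0(\omega)\,h,\qquad g_{j+1}=-\omega^{-1}(L_f+\mu)g_j,\qquad G=(g_0,\dots,g_{m-1}). \tag{12}$$
All the $g_j$ vanish where $|\omega|$ is small, so the division is well defined. By (9), each $g_j$ is a smooth function of $(x,\theta(x))$. It has compact support, and hence belongs to $\mathcal C^3_b$.

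**Lemma 4.** *(i) On $\{|\omega|>\omega_0\}$, the map $\Phi$ is a smooth function of $(\theta,G)$.*

*(ii) Let $a_i\in\mathbb R^{mp}$ be finitely many vectors, and let $J_i\subset(0,1)$ be disjoint closed intervals. For each $\epsilon\in(0,1]$ there are a smooth function $b_2$ and $\sigma\in\mathcal C^3_b$ with*
$$L_f\sigma=-\mu\sigma+b_2(h,\theta), \tag{13}$$
*such that, wherever $\theta(x)/\epsilon\in J_i+\mathbb Z$,*
$$\sigma(x)=a_i\cdot G(x)+\epsilon\,q_\epsilon(x,\theta(x)/\epsilon)+e_\epsilon(x). \tag{14}$$
*Here $q_\epsilon(x,s)$ is $1$-periodic in $s$ and bounded in $\mathcal C^3$ uniformly in $\epsilon$, while $\|e_\epsilon\|_0=O(\epsilon^2)$ and $\|e_\epsilon\|_1=O(\epsilon)$.*

*Proof.* (i) On this set $g_0=h$. Induction using (9) gives, for $j\ge1$,
$$g_j=(-\omega)^{-j}L_f^jh+H_j(\theta,h,\dots,L_f^{j-1}h),$$
where $H_j$ is smooth wherever $\tau(h)\neq\theta$. These equations can be solved successively for $L_fh,\dots,L_f^{m-1}h$.

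(ii) For a smooth periodic map $\beta:\mathbb R\to\mathbb R^p$, put
$$Q=\sum_{l=0}^{m+1}\beta^{(m+1-l)}(\theta)\cdot g_l .$$
By (9) and (12), applying $L_f+\mu$ gives a telescoping sum:
$$(L_f+\mu)Q=\omega\,\beta^{(m+2)}(\theta)\cdot g_0-\omega\,\beta(\theta)\cdot g_{m+2}.$$
The first term on the right is a smooth function of $(h,\theta)$. Call it $b_2(h,\theta)$. Then (13) holds exactly for
$$\sigma=Q+e_\epsilon,\qquad e_\epsilon=R_\mu\big(\omega\,\beta(\theta)\cdot g_{m+2}\big).$$

We now choose $\beta$. Write $a_i=(a_{i0},\dots,a_{i,m-1})$ with $a_{ij}\in\mathbb R^p$. Take smooth $1$-periodic maps $\beta_j$ such that
$$\beta_j(s)=a_{ij}\,\frac{s^{m+1-j}}{(m+1-j)!}\quad\text{near }J_i,\qquad\text{and set}\qquad \beta(\theta)=\sum_{j=0}^{m-1}\epsilon^{m+1-j}\beta_j(\theta/\epsilon).$$
Then $\beta=O(\epsilon^2)$ and $\beta'=O(\epsilon)$ uniformly. The bounds on $e_\epsilon$ follow from (7).

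With $s=\theta/\epsilon$ we have
$$Q=\sum_{l=0}^{m+1}\sum_{j=0}^{m-1}\epsilon^{\,l-j}\,\beta_j^{(m+1-l)}(s)\cdot g_l .$$
For $s\in J_i+\mathbb Z$, the terms with $j>l$ vanish, since the order of the derivative exceeds the degree of $\beta_j$. The terms with $j=l$ sum to $a_i\cdot G$. The terms with $j<l$ define $\epsilon q_\epsilon(x,s)$. ∎

Between the intervals $J_i$, the function $\sigma$ may be very large. This does no harm, because $\sigma$ is neither read there nor needed for injectivity.

### 3.5 Proof of Theorem 2

*Step 1: ridge approximation of the residual.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-2\omega_0,2\omega_0]$, and equal to one outside $(-3\omega_0,3\omega_0)$. Then $\chi(\omega)r_1=r_1$ on $O$.

By Lemma 4(i), the map $(\theta,G)$ embeds the compact set $\overline O\cap\{|\omega|\ge2\omega_0\}$. On this set $r_1$ is therefore a $\mathcal C^1$ function of $(\theta,G)$. We approximate that function in $\mathcal C^1$ by a polynomial, and use the fact that powers of linear forms span all polynomials. For any $\delta>0$, this gives finitely many vectors $a_i$ and polynomial maps $\psi_i:\mathbb R^2\to\mathbb R^{d+1}$ with
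$$\Big\|r_1-\chi(\omega)\sum_i\psi_i(\theta,a_i\cdot G)\Big\|_{\mathcal C^1(O)}\le\delta. \tag{15}$$
Below, $C_\delta$ and the constants implied by $O(\epsilon)$ may depend on $\delta$, but not on $\epsilon$.

*Step 2: the last coupling.* Apply Lemma 4(ii) to the $a_i$, with intervals $J_i$ of positive length. Choose smooth $1$-periodic functions $\zeta_i$ of mean one, supported in $J_i+\mathbb Z$. Define
$$b_3(y,\theta,\sigma)=b_0(y)+\chi\big(\lambda(\tau(y)-\theta)\big)\sum_i\zeta_i(\theta/\epsilon)\,\psi_i(\theta,\sigma).$$
Introduce also the following function of $x$ and of an independent periodic variable $s$:
$$\Psi(x,s)=\chi(\omega)\sum_i\zeta_i(s)\,\psi_i\big(\theta,\ a_i\cdot G+\epsilon q_\epsilon(x,s)\big).$$
We claim that
$$b_3(h,\theta,\sigma)=b_0\circ h+\Psi(x,\theta/\epsilon)+O(\epsilon)\quad\text{in }\mathcal C^1_b. \tag{16}$$
Indeed, $u_i=a_i\cdot G+\epsilon q_\epsilon(x,\theta/\epsilon)$ is bounded in $\mathcal C^1_b$. So $\psi_i(\theta,u_i+e_\epsilon)-\psi_i(\theta,u_i)$ is $O(\epsilon^2)$ in $\mathcal C^0_b$ and $O(\epsilon)$ in $\mathcal C^1_b$. It is multiplied by $\chi(\omega)\zeta_i(\theta/\epsilon)$, which is bounded and has gradient $O(1/\epsilon)$. Together with (14), this proves (16).

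Let $\overline\Psi(x)$ be the mean of $\Psi$ over $s$. By (15),
$$\|r_1-\overline\Psi\|_{\mathcal C^1(O)}\le\delta+C_\delta\epsilon. \tag{17}$$

*Step 3: exact invariance.* For a periodic function of $s$ with mean zero, let $\mathcal I$ denote its primitive with mean zero. With $L_f$ acting at fixed $s$, put
$$U_1=\omega^{-1}\mathcal I(\Psi-\overline\Psi),\qquad U_2=-\omega^{-1}\mathcal I\big((L_f+\Lambda)U_1\big),\qquad U=U_1+\epsilon U_2 .$$
These maps vanish where $|\omega|<2\omega_0$, and they are bounded in $\mathcal C^2$ uniformly in $\epsilon$. Since $L_f\theta=\omega$, the chain rule gives
$$(L_f+\Lambda)\big[\epsilon U(x,\theta/\epsilon)\big]=\Psi(x,\theta/\epsilon)-\overline\Psi+\epsilon^2\big[(L_f+\Lambda)U_2\big](x,\theta/\epsilon). \tag{18}$$
The last term is $O(\epsilon)$ in $\mathcal C^1_b$. Set
$$\widetilde Z=Z_1+\epsilon U(x,\theta/\epsilon),\qquad \mathcal E=(L_f+\Lambda)\widetilde Z-b_3(h,\theta,\sigma).$$
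By (16)–(18), we have $\|\mathcal E\|_{\mathcal C^1(O)}\le\delta+C_\delta\epsilon$.

Let $\chi_O$ be a fixed cutoff supported in $O$ and equal to one near $\mathcal X$. Define
$$Z=\widetilde Z-R_\Lambda(\chi_O\mathcal E).$$
By (7),
$$L_fZ=-\Lambda Z+b_3(h,\theta,\sigma)\quad\text{near }\mathcal X. \tag{19}$$
Moreover $\|Z-\widetilde Z\|_1\le C\delta+C_\delta\epsilon$, where $C$ does not depend on $\delta$.

*Step 4: the embedding.* The bounds on $U$ give
$$\big\|\epsilon U(x,\theta(x)/\epsilon)-\epsilon U(x',\theta(x')/\epsilon)\big\|\le C_\delta\,\epsilon\|x-x'\|+C_\delta|\theta(x)-\theta(x')|.$$
The second term is not small, but $\theta$ is a component of $\ell$. With (11) we obtain, for $x,x'\in O$,
$$(1+C_\delta)\|\ell(x)-\ell(x')\|+\|Z(x)-Z(x')\|\ge(\alpha-C\delta-C_\delta\epsilon)\|x-x'\|.$$
Choose first $\delta$ and then $\epsilon$ so that the coefficient on the right is positive. Then $(\ell,Z)$ embeds $\mathcal X$.

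*Step 5: contraction and readout.* Put $b_1=\lambda\tau$. By (9), (13) and (19), the map $(\theta,\sigma,Z)$ satisfies the invariance equation of the cascade (6) on $\mathcal X$. Cut off $b_1,b_2,b_3$ outside compact sets, keeping their values near the images of $\mathcal X$. Their derivatives are then bounded.

For $0<\kappa<1$, use the coordinates
$$T=(\theta,\ \kappa\sigma,\ \kappa^2Z).$$
The cascade keeps the form (6), with couplings $b_1$, $\kappa b_2$ and $\kappa^2b_3(y,z_1,z_2/\kappa)$. Its Jacobian in $z$ is $-\operatorname{diag}(\lambda,\mu,\Lambda)+O(\kappa)$, uniformly on $\mathbb R^N\times\mathbb R^p$. All the decay rates exceed $c+1$, so (4) holds with $P=I$ for small $\kappa$.

By Step 4 and Lemma A.2, the state $x\in\mathcal X$ is a compactly supported $\mathcal C^1$ function of $(\ell,\kappa^2Z)$. This function is the readout $\pi$. It uses only $z$ when $\nu\le1$. The order is $1+1+(d+1)=n-\nu+3$. ∎

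**Corollary 1.** *Let Assumptions 1 and 2 hold. Put $N=n+3$, or $N=n+2$ if $n\geq2$ and $h_1(x)=x_1$. For every $c>0$ there are a $\mathcal C^1$ system $(\tilde f,\tilde h)$ on $\mathbb R^N$ and a map $T$ embedding $\mathcal X$ with the following properties. On $\mathcal X$, $L_fT=\tilde f\circ T$ and $h=\tilde h\circ T$. The system $(\tilde f,\tilde h)$ has a correction term that satisfies (2) globally with $P=I$.*

*Proof.* Apply Theorem 2 with $\nu=0$ or $\nu=1$. Set $\tilde h=h\circ\pi$, $\tilde f(z)=F(z,\tilde h(z))$ and $k(z,y)=F(z,y)-\tilde f(z)$. ∎

## 4 Necessity of new coordinates and additional states

We first consider the problem posed in [8]. The following result is an analogue, for the MPDI, of the triangular forms known for uniformly observable systems [9, 20].

**Proposition 1.** *Let $p=1$ and $n\ge2$, and let $\mathcal X$ be convex with nonempty interior. Suppose that, for every $c>0$, conditions (2) have a solution $(P,k)$ on $\mathcal X\times h(\mathcal X)$. Then there are linear coordinates in which, on $\mathcal X$,*
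$$h=h(x_1),\qquad f_i=f_i(x_1,\dots,x_{i+1}),\qquad \frac{\partial h}{\partial x_1}\neq0,\qquad\frac{\partial f_i}{\partial x_{i+1}}\ne0\qquad(i<n).$$

*Proof.* Differentiating $k(x,h(x))=0$ and using (2) gives
$$v^\top P\,Df(x)\,v\le-c\,v^\top Pv\qquad\text{for }v\in\ker Dh(x).$$
Take finitely many points $x^j\in\mathcal X$ and matrices $X_j\succeq0$ with ranges in $\ker Dh(x^j)$. Put $X=\sum_jX_j$ and $Y=\sum_jDf(x^j)X_j$. Then $\operatorname{tr}(PY)\le-c\operatorname{tr}(PX)$.

Suppose that $X\ne0$ and $\operatorname{range}Y\subset\operatorname{range}X$. Since $Y$ also vanishes on $\ker X$, we have $\operatorname{He}\{Y\}\succeq-c_0X$ for some $c_0$. This forces $c\le c_0$. Such a family is therefore excluded.

In particular, the kernels of $Dh(x)$ cannot span $\mathbb R^n$, as one sees by taking the $X_j$ to be orthogonal projections. So they all equal one hyperplane $V_1$. Put $V_0=\mathbb R^n$.

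Suppose that $0\neq V_i\subset V_1$ is a hyperplane of $V_{i-1}$ and that $Df(x)V_i\subset V_{i-1}$ for all $x\in\mathcal X$. The component of $Df(x)v$ normal to $V_i$ can be written as $a(x)^\top v$ for $v\in V_i$, with $a(x)\in V_i$. If $a(x)=0$, the projection onto $V_i$ is an excluded family.

If $a(x^1)$ and $a(x^2)$ are not positively proportional, choose $v\in V_i$ with $a(x^1)^\top v>0>a(x^2)^\top v$. There are $X_1,X_2\succeq0$ with range $V_i$ such that $X_1a(x^1)=v$ and $X_2a(x^2)=-v$. The normal components in $Y$ cancel, so this family is also excluded.

Thus all the $a(x)$ are positive multiples of one nonzero vector. Let $V_{i+1}$ be its orthogonal complement in $V_i$. Then $Df(x)V_{i+1}\subset V_i$, and the induction continues. Coordinates with $V_i=\{x_1=\dots=x_i=0\}$ give the stated form. ∎

The next obstruction persists under changes of coordinates and metric.

**Proposition 2.** *Let $B\subset\operatorname{int}\mathcal X$ be a compact domain with smooth boundary in an affine slice on which $x_1,\dots,x_\nu$ are constant. Suppose that, on $\partial B$, the output $h$ is constant, and $f$ is tangent to the slice and points strictly out of $B$. Then (1) has no contraction observer of order $N\le n-\nu$, at any rate.*

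*Proof.* Only $N=n-\nu$ needs an argument. By (5), the restriction of $T$ to the slice is a diffeomorphism near $B$. Let $y^*$ be the value of $h$ on $\partial B$. The field $F(\cdot,y^*)$ equals $DT\,f$ on $T(\partial B)$, so its flux out of $T(B)$ is positive.

Taking the metric trace of (4) shows that the Riemannian divergence of this field is at most $-Nc$. This contradicts the divergence theorem. ∎

## 5 Robustness to noise and learning errors

As in [8], consider the perturbed plant $\dot x=f(x)+w(t)$ with measurement $y_e=h(x)+v(t)$. Let the implemented observer be
$$\dot z=F(z,y_e)+\varepsilon(t),\qquad \hat x=\pi(z,y_{e,1},\dots,y_{e,\nu}).$$
The term $\varepsilon$ covers, for example, the error made when the couplings $b_i$ are replaced by neural networks.

**Theorem 3.** *Consider the observer of Theorem 2. Suppose that $x(t)\in\mathcal X$, $\|w(t)\|\le\bar w$, $\|v(t)\|\le\bar v$ and $\|\varepsilon(t)\|\le\bar\varepsilon$ for $t\ge0$. Let $l_\pi$ and $l_F$ be Lipschitz constants of $\pi$ and of $F$ with respect to $y$, and let $l_T=\max_{\mathcal X}\|DT\|$. Then, for every $z(0)$,*
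$$\|\hat x(t)-x(t)\|\le l_\pi\Big(e^{-ct}\|z(0)-T(x(0))\|+\frac{\bar\varepsilon+l_T\bar w+l_F\bar v}{c}+\bar v\Big).$$

*Proof.* Put $e=z-T(x)$. By (5),
$$\dot e=\big[F(z,y_e)-F(T(x),y_e)\big]+\big[F(T(x),y_e)-F(T(x),h(x))\big]+\varepsilon-DT(x)w .$$
Inequality (4) holds for every $y_e$. Hence, almost everywhere,
$$\tfrac{d}{dt}\|e\|\le-c\|e\|+l_F\bar v+\bar\varepsilon+l_T\bar w .$$
Integrate this inequality and use $\|\hat x-x\|\le l_\pi(\|e\|+\bar v)$. ∎

No smallness condition is imposed on $\bar v$ or $\bar\varepsilon$.

## 6 Examples

**A scalar plant.** Let $\dot x=x-x^3$ and $y=(x-\frac14)^2$, with $\mathcal X=[-2,2]$. Put $s=x-\frac14$ and $a=\frac{15}{64}-\frac34y$, so that $\dot s=a+s(\frac{13}{16}-y)$. Then
$$\dot y=2sa+2y\big(\tfrac{13}{16}-y\big),\qquad \tfrac{d}{dt}(sa)=a^2+sa\big(\tfrac{13}{16}-y\big)-\tfrac34s\dot y .$$
Thus $sa$ and $s\dot y$ are polynomials in $(y,\dot y,\ddot y)$. Where $a=0$ we have $\dot y=\frac5{16}$. So $s$ is a smooth function of $(y,\dot y,\ddot y)$, and Assumptions 1 and 2 hold. Proposition 2, with $B=[-\frac14,\frac34]$ and $\nu=0$, excludes order one.

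**A linear output.** Let
$$\dot x_1=-x_1+\big(x_2-\tfrac14\big)^2-\tfrac14,\qquad\dot x_2=x_2-x_2^3,\qquad y=x_1,$$
on the forward invariant set $[-1,5]\times[-2,2]$. By the previous computation, the assumptions hold with $m=4$. Proposition 2, with $B=\{0\}\times[-\frac14,\frac34]$ and $\nu=1$, excludes a reduced-order contraction observer.

For this plant, no Riemannian metric gives both differential detectability and totally geodesic output level sets, the two properties studied in [4]. Together they would make the tangential part of $f$ contracting on $B$, whereas it points outward at both ends.

**All dimensions.** For $\nu=0$, take $f_i=x_i-x_i^3$ and $h=\|x\|^2$ on $[-2,2]^n$, with $B=\{\|x\|\le\frac12\}$. For $\nu=1$, write $x=(x_1,\xi)$ and take
$$\dot x_1=-x_1+\|\xi\|^2-\tfrac14,\qquad\dot\xi_i=\xi_i-\xi_i^3,\qquad y=x_1,$$
on $[-1,4n]\times[-2,2]^{n-1}$, with $B=\{x_1=0,\ \|\xi\|\le\frac12\}$.

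In both cases the equilibria are nondegenerate, the vector field points strictly into $\mathcal X$, and $\partial B$ is a regular level set in its slice. Assumption 2 and the hypotheses of Proposition 2 therefore persist under small smooth perturbations of $(f,h)$. In the second case we take the perturbed output as the first coordinate.

For generic pairs $(f,h)$ with scalar output on a compact $n$-manifold, the map $(h,L_fh,\dots,L_f^{2n}h)$ is an embedding [10, Theorem 3]. Applying this on a torus containing a neighborhood of $\mathcal X$, we find arbitrarily small perturbations that also satisfy Assumption 1.

Hence, for $\nu\in\{0,1\}$ and every $n>\nu$, the worst-case order under Assumptions 1 and 2 lies between $n-\nu+1$ and $n-\nu+3$.

## 7 Conclusion

For smooth autonomous plants that are strongly differentially observable on a compact set and have finitely many equilibria there, the contraction inequality becomes solvable at every rate after a change of coordinates and the addition of three states. The metric can be Euclidean, and the order does not depend on the number of output derivatives needed. At least one additional state is sometimes necessary. For learning-based design, this identifies a small architecture that contains an exact observer. With bounded coupling derivatives, that architecture is contracting in a diagonal metric by construction.

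We have not determined whether the optimal excess is one, two or three. Theorem 2 is an existence result: its couplings oscillate rapidly, and we give no useful bound on the constants in Theorem 3. Plants with inputs, continua of equilibria, and the weaker assumption of backward distinguishability are not covered.

## Appendix A: Technical Lemmas

Both lemmas are standard.

**Lemma A.1.** *If $f$ is smooth with compact support, there are $C_0,\lambda_0>0$ such that $\|g\circ\varphi_{-t}\|_j\le C_0e^{\lambda_0t}\|g\|_j$ for $t\ge0$ and $0\le j\le3$. Consequently (7) holds.*

*Proof.* Grönwall's inequality, applied to the variational equations, bounds the first three derivatives of $\varphi_{-t}$ by an exponential in $t$. The chain rule gives the first claim, and integration gives the bound in (7). For the identity in (7), differentiate
$$(R_\lambda g)(\varphi_s(x))=\int_{-\infty}^se^{-\lambda(s-t)}g(\varphi_t(x))\,dt$$
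at $s=0$. ∎

**Lemma A.2.** *A $\mathcal C^1$ map $\Gamma$ embeds a compact set $K\subset\mathbb R^n$ if and only if, for some $\alpha>0$,*
$$\|\Gamma(x)-\Gamma(x')\|\ge\alpha\|x-x'\|\quad\text{for }x,x'\text{ near }K .$$
*This property persists under perturbations that are small in $\mathcal C^1_b$. When it holds, every $\mathcal C^1$ map $u$ can be written near $K$ as $\tilde u\circ\Gamma$, where $\tilde u$ is of class $\mathcal C^1$ and has compact support.*

*Proof.* The inequality implies the embedding property, and it survives perturbations with Lipschitz constant less than $\alpha$.

If the inequality fails, there are pairs $x_j\ne x_j'$ converging to points of $K$ along which the difference quotient tends to zero. Distinct limits contradict the injectivity of $\Gamma$. Equal limits contradict the injectivity of $D\Gamma$.

Finally, $\Gamma$ maps an open neighborhood of $K$ diffeomorphically onto an embedded $\mathcal C^1$ submanifold. Extend $u\circ\Gamma^{-1}$ in finitely many submanifold charts covering $\Gamma(K)$, and combine the extensions by a partition of unity. ∎
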